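# Efficient Equilibrium Selection Without Resistance Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pradelski and Young showed that log linear trial and error learning selects a welfare-maximizing pure Nash equilibrium in every finite interdependent game that has a pure equilibrium, provided the acceptance functions are linear and satisfy certain bounds. When there is no pure equilibrium, the rule selects states that trade off welfare against stability. This paper gives a short proof of both statements, and of their extension to heterogeneous agents. Each state is assigned a *height*, and the stationary probabilities are estimated by induction on it. No spanning trees or least-resistance paths are needed, and no event in the proof lasts more than two periods.

JEL: C72, C73

## 1. Selecting equilibria in distributed systems

In a large decentralized system an agent may observe nothing but his own actions and payoffs. A learning rule that uses only this information is called *completely uncoupled*. Can such a rule find an equilibrium, and can it distinguish a good equilibrium from a bad one?

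Young (2009) answered the first question for pure equilibria of finite interdependent games. Pradelski and Young (2012) answered the second. Under their rule, when the noise is small and a pure equilibrium exists, play is almost always at a pure equilibrium with the largest total payoff. Their proof identifies the recurrence classes of the noiseless process, evaluates resistances between them, constructs a spanning tree rooted at each class, and shows that no other tree does better.

The purpose of this paper is to prove the same theorem, under the same hypotheses, by a more direct argument. It rests on one function of the state, the height. Raising the height by $\delta$ in a single period has probability at most $\varepsilon^\delta$, where $\varepsilon$ is the noise level. Lowering it can be done by an explicit event lasting two periods. In the long run each level is crossed equally often in the two directions, and this bounds the stationary probabilities from above. A matching lower bound takes a few more lines.

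## 2. The learning model

Let $\mathcal G$ be an $n$-person game with finite action space $A=\prod_i A_i$ and payoff functions $u_i$. Each player has at least two actions. The state of player $i$ is a triple $(m_i,\bar a_i,\bar u_i)$, consisting of a *mood*, a *benchmark action* $\bar a_i\in A_i$, and a *benchmark payoff* $\bar u_i\in u_i(A)$. The moods are content, watchful, hopeful and discontent.

The rule has a noise parameter $\varepsilon\in(0,1)$ and two positive, strictly decreasing acceptance functions $F$ and $G$. The game is played once per period, and all randomizations are independent. Write $v$ for the payoff that player $i$ receives in the current period.

*Discontent.* The player draws an action uniformly from $A_i$. With probability $\varepsilon^{F(v)}$ he *accepts*: he becomes content, with this action and $v$ as his benchmarks. Otherwise his state does not change.

*Content.* With probability $1-\varepsilon$ he plays $\bar a_i$. With probability $\varepsilon$ he *experiments* with an action drawn uniformly from $A_i-\{\bar a_i\}$. If an experiment yields $v>\bar u_i$, he accepts it, in the same sense, with probability $\varepsilon^{G(v-\bar u_i)}$. An experiment that is not accepted leaves his state unchanged.

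*Watchful or hopeful.* He plays $\bar a_i$.

A player who is neither discontent nor experimenting updates as follows. His benchmarks change only where indicated.¹

| Current mood | $v<\bar u_i$ | $v=\bar u_i$ | $v>\bar u_i$ |
|---|---|---|---|
| content | watchful | content | hopeful |
| watchful | discontent | content | hopeful |
| hopeful | watchful | content | content, with $\bar u_i$ raised to $v$ |

These rules define a Markov chain $z(t)$ on a finite set $Z$ of states $z=(m,\bar a,\bar u)$.

¹ References to numbered items in Pradelski and Young are to the discussion paper dated June 23, 2011. In the text I have used, the displayed rule for a hopeful player omits the rise in the benchmark. Their example 2 and the proofs of their lemmas 1 and 2 include it, and I follow that reading.

## 3. Discussion

The closest earlier work is the original proof, and several ingredients come from it. On all-content aligned states, the quantities $h$ and $k$ used below are the entry and exit resistances found in lemmas 2–4 of Pradelski and Young. The device of disturbing a player for two periods appears in their lemmas 1 and 2 and goes back to Young (2009). Their lemmas 4 and 6 use the fact that a benchmark payoff can fall only by way of discontent. Everything needed from these observations is proved afresh here.

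The new step is to extend $h$ to *all* states and to induct over its level sets. One then has to disturb only a single player, without following the spread of discontent through the population. The induction replaces the classification of recurrence classes, the construction and comparison of trees, and the appeal to the tree theorem of Young (1993).

Later analyses of such rules have kept the tree method. Taupin, Leturc and Le Martret (2025) prove a selection theorem for a refinement of the rule by adapting the original reasoning. Marden, Young and Pao (2014) and Shah and Marden (2026) use trees for a related rule with two moods. I know of no earlier proof of the present theorem that avoids them.

Working without trees is not itself a new idea. Ellison (2000) reasons with waiting times, and Betz and Le Roux (2016) express ratios of stationary probabilities through escape probabilities. Lemma 4 below is an elementary estimate in that spirit. The balance of probability flow across a cut is classical (Kelly, 1979).

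## 4. Statement of the main result

Assume that, on the feasible payoffs $u$ and the feasible gains $\Delta u>0$,

$$F(u)=\varphi_2-\varphi_1u,\qquad G(\Delta u)=\gamma_2-\gamma_1\Delta u,\qquad \varphi_1,\gamma_1>0, \tag{1}$$

$$0<F(u)<\frac1{2n},\qquad 0<G(\Delta u)<\frac12. \tag{2}$$

*Welfare and stability.* For $z=(m,\bar a,\bar u)$ let

$$W(z)=\sum_i u_i(\bar a),\qquad S(z)=\max_i\max_{a_i\in A_i}\big[u_i(a_i,\bar a_{-i})-u_i(\bar a)\big].$$

*Interdependence.* The game is *interdependent* if, for every $a\in A$ and every nonempty proper set of players $J$, there are actions $a'_J$ and a player $j\notin J$ with $u_j(a'_J,a_{-J})\ne u_j(a)$.

*Aligned and equilibrium states.* A state is *aligned* if $\bar u_i=u_i(\bar a)$ for all $i$. Let $C^0$ be the set of aligned states in which everyone is content. The *equilibrium states* are the members of $C^0$ for which $\bar a$ is a Nash equilibrium. They form the set $E^0$.

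*Stochastic stability.* The *stochastically stable states* form the smallest set in which, from any initial state, the long-run fraction of time spent tends to one as $\varepsilon\to0$.

**Theorem 1 (Pradelski and Young).** *Let $\mathcal G$ be a finite interdependent game, and let all players follow the rule of section 2 with $F$ and $G$ satisfying (1) and (2).*

*(i) If $\mathcal G$ has a pure Nash equilibrium, the stochastically stable states are the equilibrium states that maximize $W$ among equilibrium states.*

*(ii) If it has none, they are the states in $C^0$ that maximize $\varphi_1W-\gamma_1S$.*

The functions $W$ and $S$ depend only on $\bar a$, and every profile occurs in $C^0$. The maximum in (ii) is therefore also the maximum over $Z$.

## 5. An example

Consider the coordination game in example 2 of Pradelski and Young, with $F(u)=0.1-0.001u$ and $G(\Delta u)=0.5-0.01\Delta u$.

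| | A | B |
|---|---|---|
| **A** | 40, 40 | 30, 10 |
| **B** | 10, 30 | 50, 50 |

The height of a state is the sum of $F(\bar u_i)$ over the players who are not discontent. The state $BB$ in $C^0$ has height $h=0.10$. If the row player tries $A$ once, the column player becomes watchful, and one quiet period restores $BB$. If he tries $A$ twice running, the column player becomes discontent and the height drops to $0.05$. This has probability of order $\varepsilon^k$ with $k=2$. The proof does not need to know what happens afterwards.

We shall see that the long-run probabilities of the states in $C^0$ are proportional to $\varepsilon^{h-k}$, up to bounded factors. Here this gives:

| State | $h$ | $k$ | $h-k$ | Order of long-run probability |
|---|---|---|---|---|
| $BB$ | 0.10 | 2 | −1.90 | $1$ |
| $AA$ | 0.12 | 2 | −1.88 | $\varepsilon^{0.02}$ |
| $AB$, $BA$ | 0.16 | 1.2 | −1.04 | $\varepsilon^{0.86}$ |

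## 6. Proof of theorem 1

Assume $n\ge2$.² Write $P(x,y)$ for the one-period transition probabilities and $\Pr_z$ for probabilities given $z(0)=z$. The notation $f\lesssim g$ means that $f\le Kg$ for all small $\varepsilon$, with $K$ independent of $\varepsilon$. Write $f\asymp g$ if $f\lesssim g$ and $g\lesssim f$.

² If $n=1$, the equilibrium states are absorbing and have equal welfare. One of them is reachable from every state: within two periods without experiments the player is discontent, or content and aligned, and he can then accept a best action unless he already holds one. So (i) holds.

*Types of state.* Call a state *unsettled* if someone is discontent or the state is not aligned. Let $D$ be the set of states in which everyone is discontent. A state that is neither unsettled nor in $C^0$ is *passing*: it is aligned, nobody is discontent, and someone is watchful or hopeful. From a passing state, one period without experiments leads to the state in $C^0$ with the same benchmarks.

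*Height.* Define

$$h(z)=\sum_{i\text{ not discontent}}F(\bar u_i).$$

Player $i$'s *term* in this sum is $F(\bar u_i)$, or zero if he is discontent. By (2), $0\le h<1/2$, and $h$ vanishes exactly on $D$.

*Cost of descent.* Define

$$k(z)=\begin{cases}0&\text{if $z$ is unsettled},\\ 1+G(S(z))&\text{if } z\in C^0-E^0,\\ 2&\text{if } z\in E^0.\end{cases}$$

**Lemma 1.** *A player's term rises only when he is discontent and accepts. Moreover $P(x,y)\le\varepsilon^{h(y)-h(x)}$ for all states $x,y$.*

*Proof.* A player who is not discontent keeps his benchmark payoff, raises it, or becomes discontent. In the first case his term is unchanged, and in the other two it strictly falls. This proves the first statement.

Let $J$ be the set of players who are discontent in $x$ but not in $y$, and let $s$ be the sum of their terms in $y$. Then $h(y)-h(x)\le s$. The transition requires each member of $J$ to accept the benchmark payoff he has in $y$. Whatever profile is played, this has probability at most $\varepsilon^s$. □

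**Lemma 2.** *If $z\notin D$ is unsettled or belongs to $C^0$, then*

$$\Pr\nolimits_z\big[h(z(2))<h(z)\big]\gtrsim\varepsilon^{k(z)}.$$

*Proof.* Suppose first that $z\in C^0-E^0$. With probability $\gtrsim\varepsilon^{1+G(S(z))}$, a player who can gain $S(z)$ is the only one to experiment, obtains this gain, and accepts. His term falls. Nobody is discontent at the start of either period, so no term rises.

In the remaining cases let $J$ be the set of discontent players if $z$ is unsettled, and let $J=\{1\}$ if $z\in E^0$. There are a profile $a$ and a player $j\notin J$ such that

$$a_{-J}=\bar a_{-J}\quad\text{and}\quad u_j(a)\ne\bar u_j.$$

Indeed, if $J$ is empty then $z$ is not aligned, and $a=\bar a$ will do. Otherwise $J$ is a nonempty proper set. Interdependence then gives $a'_J$ and $j\notin J$ with $u_j(a'_J,\bar a_{-J})\ne u_j(\bar a)$, and at least one of these two payoffs differs from $\bar u_j$.

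Consider the event that $a$ is played in both periods and no discontent player accepts. If $z$ is unsettled, this asks only that players who are not discontent play their benchmark actions, and that discontent players draw specified actions and decline them. Since $F>0$, its probability is $\gtrsim1$. If $z\in E^0$, then $a_1\ne\bar a_1$, so player 1 must experiment twice. His first experiment yields no gain and leaves him content, so the probability is $\gtrsim\varepsilon^2$.

On this event no term rises, by lemma 1. Player $j$ receives $u_j(a)\neq\bar u_j$ twice without experimenting. By the table in section 2, within these two periods he becomes discontent if $u_j(a)<\bar u_j$, and raises his benchmark payoff if $u_j(a)>\bar u_j$. In either case his term strictly falls. □

*The stationary distribution.* A passing state leads to a state in $C^0$ of the same height, so repeated use of lemma 2 shows that $D$ is reachable from every state. From $D$ the players reach any given $z\in C^0$ by drawing its benchmark actions and accepting:

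$$P(x,z)=\varepsilon^{h(z)}/|A|\qquad(x\in D,\ z\in C^0). \tag{3}$$

Hence for small $\varepsilon$ the chain has a single recurrent class. By the ergodic theorem for finite chains, it has a unique stationary distribution $\mu$, and from any initial state the fraction of time spent at $z$ converges almost surely to $\mu(z)$. Thus $z$ is stochastically stable if and only if $\mu(z)$ does not tend to zero with $\varepsilon$.

Write $\Pr$ for probabilities when $z(0)$ has distribution $\mu$. For any $B\subseteq Z$ the flows out of and into $B$ are equal:

$$\Phi(B):=\Pr[z(0)\in B,\ z(1)\notin B]=\Pr[z(0)\notin B,\ z(1)\in B], \tag{4}$$

because both equal $\mu(B)-\Pr[z(0)\in B,\ z(1)\in B]$.

**Lemma 3.** *If $z$ is unsettled or belongs to $C^0$, then $\mu(z)\lesssim\mu(D)\,\varepsilon^{h(z)-k(z)}$.*

*Proof.* Use induction on $h(z)$, which takes finitely many values. If $h(z)=0$, then $z\in D$ and $k(z)=0$, so the claim is trivial. Otherwise let $B=\{y:h(y)\ge h(z)\}$. A path from $z$ that is outside $B$ after two periods must leave $B$ in one of them. By lemma 2 and stationarity,

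$$\mu(z)\,\varepsilon^{k(z)}\lesssim\Pr[z(0)=z,\ z(2)\notin B]\le2\Phi(B).$$

By (4), $\Phi(B)$ is the sum of $\mu(x)P(x,y)$ over $x\notin B$ and $y\in B$. Each such step raises the height, so by lemma 1 it is possible only if someone is discontent in $x$. Then $k(x)=0$ and $h(x)<h(z)$. The inductive hypothesis and lemma 1 give

$$\mu(x)P(x,y)\lesssim\mu(D)\,\varepsilon^{h(x)}\,\varepsilon^{h(y)-h(x)}\le\mu(D)\,\varepsilon^{h(z)}.$$

Summing over the finitely many pairs $(x,y)$ completes the induction. □

**Lemma 4.** *If $z\in C^0$, then $\mu(z)\gtrsim\mu(D)\,\varepsilon^{h(z)-k(z)}$.*

*Proof.* Let $q=\Pr_z[z(1)\ne z,\ z(2)\ne z]$. If nobody experiments in the first period, then $z(1)=z$. If there is one experiment in the first period, it is not accepted, and there is none in the second, then $z(2)=z$.

So failure to return requires either two experiments in the two periods, or a lone accepted experiment in the first. The former has probability $\lesssim\varepsilon^2$. The latter is impossible if $z\in E^0$. Otherwise it has probability $\lesssim\varepsilon^{1+G(S(z))}$, because its gain is at most $S(z)$ and $G$ is decreasing. As $k(z)\le2$, we get $q\lesssim\varepsilon^{k(z)}$.

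Now consider the three events

$$\{z(1)=z(2)=z\},\qquad\{z(0)=z(2)=z\ne z(1)\},\qquad\{z(1)\in D,\ z(2)=z\}.$$

They are disjoint, since a content player cannot become discontent in one period, and each implies $z(2)=z$. Under $\Pr$ the first two have total probability $\mu(z)(1-q)$. By (3) the third has probability $\mu(D)\varepsilon^{h(z)}/|A|$. Their sum is at most $\mu(z)$, so

$$\mu(D)\,\varepsilon^{h(z)}/|A|\le q\,\mu(z)\lesssim\varepsilon^{k(z)}\mu(z).\qquad\square$$

Put $\rho=h-k$ on $C^0$. Lemmas 3 and 4 give

$$\mu(z)\asymp\mu(D)\,\varepsilon^{\rho(z)}\qquad(z\in C^0). \tag{5}$$

The states outside $C^0$ are negligible. Since $\rho<0$ and $\mu(z)\le1$, (5) forces $\mu(D)\to0$. Lemma 3 then gives $\mu(x)\to0$ for every unsettled $x$. If $x$ is passing and $z\in C^0$ has the same benchmarks, then (4) gives

$$(1-\varepsilon)^n\mu(x)\le\Phi(\{z\})\le n\varepsilon,$$

because leaving $z$ requires an experiment. Thus $\mu(C^0)\to1$, and (5) becomes

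$$\mu(z)\asymp\varepsilon^{\rho(z)-\min\rho}\qquad(z\in C^0). \tag{6}$$

The stochastically stable states are therefore exactly the minimizers of $\rho$. By (1), $h=n\varphi_2-\varphi_1W$ on $C^0$.

*Case 1: $E^0\ne\emptyset$.* By (2), $\rho=h-2<-3/2$ on $E^0$, whereas $\rho=h-1-G(S)>-3/2$ on $C^0-E^0$. So the minimizers lie in $E^0$, where minimizing $\rho$ means maximizing $W$. This proves (i).

*Case 2: $E^0=\emptyset$.* Here $\rho=(n\varphi_2-1-\gamma_2)-(\varphi_1W-\gamma_1S)$ throughout $C^0$. This proves (ii) and completes the proof of theorem 1. ∎

## 7. Heterogeneous agents

Linearity was used only to express $\rho$ in terms of $W$ and $S$, so the argument also yields the second theorem of Pradelski and Young. Let player $i$ use the noise level $\varepsilon_i=\lambda_i\varepsilon$, with $\lambda_i>0$ fixed, and his own acceptance functions $F_i$ and $G_i$. Let $S_i(z)$ be his largest gain from a unilateral deviation from $\bar a$, and put

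$$\tilde W(z)=-\sum_iF_i(u_i(\bar a)),\qquad \tilde S(z)=-\min_{i:\,S_i(z)>0}G_i(S_i(z)).$$

The second quantity is defined when $\bar a$ is not an equilibrium.

**Theorem 2 (Pradelski and Young).** *Let $\mathcal G$ be a finite interdependent game, and let every $F_i$ and $G_i$ be strictly decreasing and satisfy (2).*

*(i) If $\mathcal G$ has a pure Nash equilibrium, the stochastically stable states are the maximizers of $\tilde W$ on $E^0$. In particular, no pure equilibrium Pareto dominates them.*

*(ii) If it has none, they are the maximizers of $\tilde W-\tilde S$ on $C^0$.*

*Proof.* Use $F_i(\bar u_i)$ as player $i$'s term in $h$, and set $k=1-\tilde S$ on $C^0-E^0$. The $\lambda_i$ affect the probability estimates in section 6 only by bounded factors. Thus the inequality in lemma 1 holds with $\lesssim$, and (3) holds with $\asymp$, which is all that is needed.

In the first paragraph of the proof of lemma 2, choose a player who attains the minimum defining $\tilde S$, together with his best deviation. In lemma 4, a lone accepted experiment by a player $i$ with $S_i(z)>0$ has probability $\lesssim\varepsilon^{1+G_i(S_i(z))}\le\varepsilon^{k(z)}$. The remaining steps are unchanged and give (6).

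Now $\rho=-\tilde W-2<-3/2$ on $E^0$, and $\rho=-\tilde W+\tilde S-1>-3/2$ on $C^0-E^0$. Both characterizations follow. The Pareto property holds because $\tilde W$ is strictly increasing in each player's payoff. ∎

## 8. Concluding remarks

The proof shows why the selection criterion separates into two parts. Welfare enters through the height, and the cost of climbing to a given height cannot be reduced by taking an indirect route. Stability enters through the cost of the first step down. No information about the later course of the descent is required.

The estimates are asymptotic. Their constants depend on the game and the learning parameters, and may grow at each stage of the induction. They give the order in $\varepsilon$ of the long-run probability of every state in $C^0$, but they do not say how small $\varepsilon$ must be in a large game, or how long it takes for the long run to arrive.
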